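\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Random rotations are almost optimal for intersections and averages of symmetric convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be a symmetric convex body in $\R^n$, in any position, let $m<N$ and put $\eps=1-m/N$.
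We prove that, with probability at least $1-Ce^{-c\eps^2n}$, the circumradius of the intersection of $N$ independent random rotations of $K$ is at most $C/\eps$ times the smallest circumradius attainable with $m$ rotations.
The constants are absolute, so the result has content when $\eps\gr C/\sqrt n$.
The factor $1/\eps$ is optimal, and neither the extra rotations nor the symmetry can be dispensed with.
The same comparison holds for Minkowski averages and for all $q$-averages of a norm.
We also give an explicit parameter which determines, in large dimensions and up to constant factors in the value and in $m$, the optimal circumradius and, for $2\ls m\ls n$, the optimal geometric distance of a Minkowski average from the Euclidean ball.
For the polar of the cube this distance is of order $\max\{1,\sqrt{n/(m\ln m)}\}$.
\end{abstract}

\section{Introduction}

A convex body can be made smaller by intersecting several of its rotations, and rounder by averaging them.
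The rotations are usually chosen at random.
We ask whether a careful choice, adapted to the body, can do substantially better.
For symmetric bodies we show that it cannot, once the random choice is allowed a small proportion of extra rotations.

Let $K\subseteq\R^n$ be a symmetric convex body.
We write $R(K)$ and $r(K)$ for its circumradius and inradius, $w(K)$ and $M(K)$ for the spherical means of $h_K$ and $\|\cdot\|_K$, and $b(K)=1/r(K)$.
The geometric distance from the ball is $d_{\rm G}(K,B_2^n)=R(K)/r(K)$.
For $\bU=(U_1,\ldots,U_m)\in O(n)^m$ put
$$ A(\bU)=\frac1m\sum_{i=1}^mU_i^*(K^\circ). $$

Bourgain, Lindenstrauss and Milman~\cite{BLM} showed that a random average is at bounded distance from the ball when $m\gr C(b(K)/M(K))^2$.
By work of Milman and Schechtman~\cite{MS} and Litvak, Milman and Schechtman~\cite{LMS}, this order is necessary for arbitrary rotations.
Hence a distance $d$ attained by $m$ rotations is attained, up to a constant, by $Cd^2m$ random ones.
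Below the Euclidean threshold, upper bounds are known in John's position~\cite{Fresen,CG}.
Hmadi and Liakopoulos~\cite{HL}, whose paper is our starting point, obtained upper bounds in the isotropic position and, for general bodies, in terms of negative moments of the norm.
Their general upper and lower estimates do not meet, even for the cube.

The question of how small an intersection of a few rotations can be was studied by Giannopoulos and Milman~\cite{GM}, following~\cite{Milman}.
For sections, it is known that one section of small diameter forces random sections of slightly lower dimension to have small diameter~\cite{GMT,Ver,LPT}.
We know of no earlier comparison between optimal and random rotations whose constants are independent of both $m$ and the body.
Our main result is such a comparison.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property.
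Let $K\subseteq\R^n$ be a symmetric convex body, let $1\ls m<N$ and put $\eps=1-m/N$.
If $V_1,\ldots,V_N$ are independent and Haar-distributed in $O(n)$, then
$$ R\Big(\bigcap_{j=1}^NV_jK\Big)\ls\frac C\eps\,\min_{\bU\in O(n)^m}w\Big(\bigcap_{i=1}^mU_iK\Big)\ls\frac C\eps\,\min_{\bU\in O(n)^m}R\Big(\bigcap_{i=1}^mU_iK\Big) $$
with probability at least $1-Ce^{-c\eps^2n}$.
\end{theorem}

The probability bound is non-trivial when $\eps\gr C'/\sqrt n$.
Thus, in large dimensions, $\lceil1.01m\rceil$ random rotations match the best $m$ up to an absolute constant, for every $m$.
If $m\ls c\sqrt n$, then $m+1$ random rotations match them up to a factor $Cm$.
The case $m=1$, $N=2$ is the classical global form $R(K\cap VK)\ls Cw(K)$ of the low $M^*$ estimate.
In Section~\ref{sec:6} we show that the factor $1/\eps$ is optimal and that no bound independent of $n$ holds for $N=m\gr2$.
We also show that the theorem fails without symmetry.

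Theorem~\ref{th:main} is a special case of a statement about functions.
Let $\cF_n$ be the class of even, convex, lower semicontinuous $f:\R^n\to[0,\infty]$ with $f(0)=0$, and put
$$ D(f,\bU)=\Big\{x\in\R^n:\frac1m\sum_{i=1}^mf(U_ix)\ls1\Big\}. $$

\begin{theorem}\label{th:functions}
Let $f\in\cF_n$, and let $m$, $N$, $\eps$ and $\bV=(V_1,\ldots,V_N)$ be as in Theorem~$\ref{th:main}$.
With probability at least $1-Ce^{-c\eps^2n}$,
$$ R(D(f,\bV))\ls\frac C\eps\,\inf_{\bU\in O(n)^m}w(D(f,\bU)). $$
\end{theorem}

For $1\ls q\ls\infty$ let $\|x\|_{\bU,q}=(\frac1m\sum_i\|U_ix\|_K^q)^{1/q}$, with the maximum when $q=\infty$.
For these norms the comparison is two-sided and uniform in $q$.

\begin{theorem}\label{th:q}
Let $K$, $m$, $N$, $\eps$ and $\bV$ be as above, and let $1\ls q\ls\infty$.
Suppose that $\alpha|x|\ls\|x\|_{\bU,q}\ls\beta|x|$ on $\R^n$ for some $\bU\in O(n)^m$.
Then, with probability at least $1-Ce^{-c\eps^2n}$,
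$$ c\eps\alpha|x|\ls\|x\|_{\bV,q}\ls C\beta|x|\qquad(x\in\R^n). $$
In particular, with the same probability,
$$ d_{\rm G}(A(\bV),B_2^n)\ls\frac C\eps\,\min_{\bU\in O(n)^m}d_{\rm G}(A(\bU),B_2^n). $$
\end{theorem}

The optimal values can be read from one spherical integral.
For real $s>1$ let $\varrho_s(K)$ be the unique $\varrho>0$ with
\begin{equation}\label{eq:rho}
 \int_{S^{n-1}}\dist(\theta,\varrho^{-1}K)^2\,d\sigma(\theta)=\frac1s.
\end{equation}
The integral vanishes for $\varrho\ls r(K)$ and then increases continuously and strictly to $1$.

\begin{theorem}\label{th:formula}
Let $K\subseteq\R^n$ be a symmetric convex body, let $m\gr2$ and let $C/\sqrt n\ls\eps\ls1/3$.
Put $\varrho_\pm=\varrho_{(1\pm\eps)m}(K)$ and $\Lambda=M(K)+b(K)/\sqrt m$.
Every $\bU\in O(n)^m$ satisfies
$$ R\Big(\bigcap_{i=1}^mU_iK\Big)\gr c\eps\varrho_+,\qquad d_{\rm G}(A(\bU),B_2^n)\gr c\eps\Lambda\varrho_+. $$
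With probability at least $1-Ce^{-c\eps^2n}$, a Haar-distributed $\bV\in O(n)^m$ satisfies
$$ R\Big(\bigcap_{i=1}^mV_iK\Big)\ls2\varrho_-\qquad\text{and, if }m\ls n,\qquad d_{\rm G}(A(\bV),B_2^n)\ls C\eps^{-2}\Lambda\varrho_-. $$
\end{theorem}

This answers the question of~\cite{GM} up to constants and a small change of $m$.
It also gives a two-sided isomorphic global Dvoretzky theorem for each individual body.
For the cube it closes the gap between Corollary~6.1 and Proposition~6.2 of~\cite{HL}; for the upper bound compare also~\cite{CG}.

\begin{corollary}\label{cor:cube}
Let $K=B_\infty^n$, where $n$ exceeds an absolute constant, and let $2\ls m\ls n$.
Then
$$ \min_{\bU\in O(n)^m}d_{\rm G}(A(\bU),B_2^n)\simeq\max\Big\{1,\sqrt{\frac n{m\ln m}}\Big\}, $$
and $m$ random rotations attain this order with probability at least $1-Ce^{-cn}$.
\end{corollary}

The proofs imitate a dimension count.
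Rotations of a subspace can meet trivially only if their codimensions add up to at least $n$, and in that case random rotations do meet trivially.
We attach to each $g\in\cF_n$ a relative codimension $\kappa(g)$ and prove both halves of this statement for $\kappa$, with the same threshold.
The first half rests on a recent inequality of Courtade~\cite{Courtade}.
The second has a known counterpart for convex cones~\cite{ALMT,MT}, proved by kinematic formulas.
These do not apply here, because the part of $K$ outside a ball is not convex.
The standard net and cap arguments lose constants which move the threshold.
We therefore merge the rotations into blocks by convex duality, and treat the blocks by a comparison inequality with constant one.

Section~\ref{sec:2} fixes notation and states the results we quote.
Section~\ref{sec:3} deals with arbitrary rotations.
The comparison inequality is proved in Section~\ref{sec:4} and applied to random rotations in Section~\ref{sec:5}.
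Section~\ref{sec:6} contains the proofs of the theorems and the examples.
The computation for the cube is left to Appendix~\ref{app}.

\section{Notation and background}\label{sec:2}

We write $|\cdot|$ for the Euclidean norm, $\sigma$ for the uniform probability measure on $S^{n-1}$ and $d$ for the geodesic distance.
Lipschitz constants on the sphere refer to $d$.
The letters $c,C,C_0,\ldots$ stand for positive absolute constants, and $\simeq$ means equivalence up to such constants.
The results of the Introduction are vacuous for bounded $n$, so we assume $n\gr3$.
Throughout, $Z$ is a centered Gaussian vector with covariance $I_n/n$.
The function $\iota_K$ equals $0$ on $K$ and $\infty$ elsewhere.

We use the Poincar\'e inequality $\operatorname{Var}_\sigma\varphi\ls\frac1{n-1}\int|\nabla\varphi|^2d\sigma$.
If $F$ is $1$-Lipschitz on $SO(n)^N$ or on $(S^{n-1})^N$, for the $\ell_2$-sum of the Hilbert--Schmidt or Euclidean metrics, then
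\begin{equation}\label{eq:conc}
 \Pp\{|F-\E F|\gr t\}\ls2e^{-cnt^2}\qquad(t>0);
\end{equation}
see \cite[Theorem~5.17]{Meckes}.
If $\Theta$ is an $n\times L$ matrix, $L\ls n$, whose columns are independent and uniform on $S^{n-1}$, then \cite[Theorem~5.58]{Ver-RMT} gives
\begin{equation}\label{eq:gram}
 \E\|\Theta^*\Theta-I_L\|\ls C\sqrt{L/n}.
\end{equation}

Let $g\in\cF_n$.
Its Legendre transform $g^*$ belongs to $\cF_n$, and $g(sx)\ls sg(x)$ for $0<s\ls1$.
The Moreau envelope~\cite{Moreau} of $g$, multiplied by two, is
\begin{equation}\label{eq:moreau}
 \cE_g(x)=\min_z\big\{|x-z|^2+2g(z)\big\}=\max_y\big\{2\langle x,y\rangle-|y|^2-2g^*(y)\big\}.
\end{equation}
The optimal points $z(x)$ and $y(x)=x-z(x)$ are odd $1$-Lipschitz functions of $x$.
Moreover $\nabla\cE_g=2y$ and $|y(x)|^2\ls\cE_g(x)\ls|x|^2$, so $\sqrt{\cE_g}$ is $1$-Lipschitz.
Define
$$ \kappa(g)=\int_{S^{n-1}}\cE_g\,d\sigma\in[0,1]. $$
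For a subspace $E$ we have $\kappa(\iota_E)=\operatorname{codim}(E)/n$.
The integral in \eqref{eq:rho} is $\kappa(\iota_{K/\varrho})$.
Thus $\kappa$ is a spherical and functional version of the Gaussian codimension of~\cite{Courtade}, which extends the statistical dimension of polar cones~\cite{ALMT}.

\begin{theorem}[Courtade {\cite[Theorem~3]{Courtade}}]\label{th:courtade}
Let $\gamma$ be the law of $Z$, and let $\mu_1,\ldots,\mu_m$ be centered probability measures on $\R^n$ with finite second moments.
There is a probability measure $\nu$ such that $W_2^2(\nu,\gamma)\ls\sum_iW_2^2(\mu_i,\gamma)$ and $\int\varphi\,d\nu\ls\int\varphi\,d\mu_i$ for every $i$ and every proper lower semicontinuous convex $\varphi$.
\end{theorem}

Here $W_2$ is the quadratic Wasserstein distance.
As in \cite[Corollary~4]{Courtade}, this implies
\begin{equation}\label{eq:subadd}
 \E\,\cE_{g_1+\cdots+g_m}(Z)\ls\sum_{i=1}^m\E\,\cE_{g_i}(Z)\qquad(g_1,\ldots,g_m\in\cF_n).
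\end{equation}
To see this, let $z_i$ be the minimizer for $g_i$ and let $\mu_i$ be the law of $z_i(Z)$, which is centered.
If $X\sim\nu$ is optimally coupled with $Z$, the left side is at most
$$ \E|Z-X|^2+2\sum_i\E g_i(X)\ls\sum_i\E\big[|Z-z_i(Z)|^2+2g_i(z_i(Z))\big]. $$

\section{A necessary condition for arbitrary rotations}\label{sec:3}

If $m$ rotations produce a set of small mean width, then a suitable rescaling of the function has relative codimension almost $1/m$ or more.

\begin{proposition}\label{prop:necessary}
There is an absolute constant $A_0$ such that the following holds.
Let $f\in\cF_n$, $\bU\in O(n)^m$ and $a,\eta>0$, and assume that $w(D(f,\bU))\ls a$.
Then
$$ g(x)=\frac{2\eta}mf\Big(\frac{A_0a}\eta x\Big)\qquad\text{satisfies}\qquad m\kappa(g)\gr1-4\eta-\frac Cn. $$
\end{proposition}

\begin{proof}
Put $g_0(x)=g(x/A_0)$ and $H=\sum_ig_0\circ U_i$.
The set $D=\{H\ls2\eta\}$ equals $(\eta/a)D(f,\bU)$, so $\E h_D(Z)\ls\eta$.
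Hence $P=\{h_D\ls2\eta\}$ contains $Z$ with probability at least $1/2$, and Gaussian isoperimetry gives $\E\dist(Z,P)^2\ls1/n$.

Let $y\in P$.
If $x\in D$, then $\langle x,y\rangle\ls2\eta$.
If $2\eta<H(x)<\infty$, then $2\eta x/H(x)\in D$, so $\langle x,y\rangle\ls H(x)$.
Therefore $H^*\ls2\eta$ on $P$.
Using the point of $P$ nearest to $x$ in \eqref{eq:moreau}, we get $\cE_H(x)\gr|x|^2-\dist(x,P)^2-4\eta$.
It follows that
\begin{equation}\label{eq:H-large}
 \E\big[\cE_H(Z)\mathbf 1_{\{|Z|\ls2\}}\big]\gr1-4\eta-C/n.
\end{equation}

Since $m$ may be arbitrarily large, we truncate before passing to the sphere.
Let $\lambda=\sup_{3B_2^n}g_0$ and $\ell=\min\{\lambda,1\}$.
Put $g_1(x)=\min_z\{g_0(z)+\lambda|x-z|\}$ if $\lambda<\infty$, and $g_1=g_0$ otherwise.
Then $g_1\in\cF_n$ and $g_1\ls g_0$.
Equality holds on $2B_2^n$, where the subgradients of $g_0$ have norm at most $\lambda$.
The minimizer in \eqref{eq:moreau} satisfies $|z(x)|\ls|x|$, so replacing $g_0$ by $g_1$ does not change $\cE_H$ on $2B_2^n$.
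By \eqref{eq:subadd} and \eqref{eq:H-large},
\begin{equation}\label{eq:g1}
 m\,\E\,\cE_{g_1}(Z)\gr1-4\eta-C/n.
\end{equation}

For $1/A_0\ls t\ls A_0$ we have $g_1(tz)\ls(t/A_0)g(z)\ls t^2g(z)$, and hence $\cE_{g_1}(t\theta)\ls t^2\cE_g(\theta)$.
For every $x$ we have $\cE_{g_1}(x)\ls\ell(1+|x|^2)$.
If $A_0\gr12$ is large enough, then
$$ \E\,\cE_{g_1}(Z)\ls\kappa(g)+\ell\,\E\big[(1+|Z|^2)\mathbf 1_{\{|Z|\notin[1/A_0,A_0]\}}\big]\ls\kappa(g)+\frac\ell{16}\,4^{-n}. $$
If $\ell>0$, the closed convex set $\{g_0\ls\ell/2\}$ misses a point of $3B_2^n$.
By separation there is a unit vector $u$ such that $g(z)>\ell/2$ whenever $\langle z,u\rangle\gr1/4$.
Thus $\cE_g\gr\ell/16$ on the cap $\{\langle\theta,u\rangle\gr1/2\}$, whose measure is at least $2^{-n}$ by \cite[Lemma~2.3]{Ball}.
In all cases, therefore, $\E\,\cE_{g_1}(Z)\ls(1+2^{-n})\kappa(g)$, and \eqref{eq:g1} gives the result.
\end{proof}

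\section{Sums of rotated Lipschitz functions}\label{sec:4}

The tool in this section is a spherical analogue of the contraction principle~\cite{LT} and of Gordon's comparison~\cite{Gordon}.
Replacing a Haar matrix by a Gaussian one, as in~\cite{Tropp}, would lose a constant factor.
We use instead the mechanism of Slepian's lemma, that is, the sign of the mixed derivatives of a smoothed maximum.
The interpolation comes from the classical conformal action of $O(n,2)$ on $S^{n-1}\times\R$.

\begin{lemma}\label{lem:contraction}
Let $f$ be $1$-Lipschitz and $h$ continuous on $S^{n-1}$.
If $O$ is Haar-distributed in $SO(n)$ and $\theta$ is uniform on $S^{n-1}$, then
$$ \E\max_{x\in S^{n-1}}\{f(Ox)+h(x)\}\ls\int f\,d\sigma+\E\max_{x\in S^{n-1}}\{\arcsin\langle x,\theta\rangle+h(x)\}. $$
\end{lemma}

\begin{proof}
By approximation we may assume that $f$ is smooth, that $\int f\,d\sigma=0$, and that $x$ runs over $k$ points.
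Let $\mathcal X=S^{n-1}\times\R$.
Fix $\beta>0$ and put $\Phi(a)=\beta^{-1}\ln\sum_{j\ls k}e^{\beta a_j}$.
For $\xi_j=(x_j,t_j)\in\mathcal X$ define two functions on $\mathcal X^k$:
$$ u=\E\,\Phi\big(t_1+f(Ox_1),\ldots,t_k+f(Ox_k)\big),\qquad v=\E\max_j\{t_j+\arcsin\langle x_j,\theta\rangle\}. $$
It suffices to prove $u\ls v+\beta^{-1}\ln k$, and then to take $t_j=h(x_j)$ and $\beta\to\infty$.
The terms $O(s^3)$ below are uniform on $\mathcal X^k$; they may depend on $n,k,\beta,f$.

\smallskip
\emph{Step 1: the flows.}
Give $\R^{n+2}$ the standard bilinear form $[\cdot,\cdot]$ of signature $(n,2)$.
For $\xi=(x,t)$ the vector $\widehat\xi=(x,\cos t,\sin t)$ is null, and
$$ [\widehat\xi,\widehat{\xi'}]=\langle x,x'\rangle-\cos(t-t'). $$
There are $2n$ one-parameter groups $B_s$ of hyperbolic rotations mixing one of the first $n$ coordinates with one of the last two.
Each induces a smooth flow $T_s$ on $\mathcal X$ through $B_s\widehat\xi=\lambda_s(\xi)\widehat{T_s\xi}$, where $\lambda_s>0$.
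Write $x^i$ for the coordinates of $x$ and $\nabla_i$ for those of the spherical gradient.
The generators of these flows are
$$ X_i=\cos t\,\nabla_i-x^i\sin t\,\partial_t,\qquad Y_i=\sin t\,\nabla_i+x^i\cos t\,\partial_t\qquad(1\ls i\ls n). $$
Since $\widehat\xi$ is null, $T_s$ multiplies the metric $[d\widehat\xi,d\widehat\xi]=|dx|^2-dt^2$ by $\lambda_s^{-2}$.
Its Jacobian with respect to $\operatorname{vol}=\sigma\otimes dt$ is therefore $\lambda_s^{-n}$.
By continuity in $s$, it preserves the class of curves with $|\dot x|\ls\dot t$.
Hence $T_s$ is an automorphism of the order
$$ (x,t)\preceq(x',t')\iff d(x,x')\ls t'-t. $$

All maps and vector fields act diagonally on $\mathcal X^k$.
Let $\mathcal A_s$ denote the average over the $4n$ maps $T_{\pm s}$, and put $\mathcal L=\sum_i(X_i^2+Y_i^2)$.
On smooth functions whose derivatives of orders one to three are bounded, $\mathcal A_s=1+\frac{s^2}{4n}\mathcal L+O(s^3)$.
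For the flow of $X_i$ we have $\lambda_s^2=(\cos t\cosh s+x^i\sinh s)^2+\sin^2t$, and for $Y_i$ the sine and cosine of $t$ are interchanged.
Expanding, we find that the average of $\lambda_{\pm s}^a$ over the $4n$ maps is
\begin{equation}\label{eq:factor}
 1+\frac{s^2}{4n}\,a(a+n)+O(s^3).
\end{equation}

\emph{Step 2: $\mathcal A_su\gr u-O(s^3)$.}
Let $S_{il}=x^i\nabla_l-x^l\nabla_i$ and $\Omega=\mathcal L-\sum_{i<l}S_{il}^2-\partial_t^2$.
We have $\sum_ix^i\nabla_i=0$, and both $\sum_i\nabla_i^2$ and $\sum_{i<l}S_{il}^2$ equal the spherical Laplacian.
It follows that $\Omega=0$ on functions of a single point of $\mathcal X$.

Fix $O$, put $\psi(x,t)=t+f(Ox)$, and let $y$ be the spherical gradient of $f\circ O$ at $x$.
Let $W(\xi)$ be the $n\times2$ matrix with columns
$$ (X_i\psi)_i=y\cos t-x\sin t,\qquad(Y_i\psi)_i=y\sin t+x\cos t. $$
Its singular values are $1$ and $|y|\ls1$, and its $2\times2$ minors are the numbers $-S_{il}\psi$.
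Put $W_j=W(\xi_j)$.
The chain rule and the Cauchy--Binet formula give
$$ \Omega\big[\Phi(\psi(\xi_1),\ldots,\psi(\xi_k))\big]=\sum_{j,j'}\partial_{jj'}\Phi\cdot\Gamma_{jj'}, $$
where
$$ \Gamma_{jj'}=\operatorname{tr}(W_j^*W_{j'})-\det(W_j^*W_{j'})-1=-\det(I_2-W_j^*W_{j'}). $$
Here $\Gamma_{jj}=0$, since $W_j^*W_j$ has the eigenvalue $1$.
For $j\ne j'$ we have $\Gamma_{jj'}\ls0$, since $W_j^*W_{j'}$ is a contraction, and also $\partial_{jj'}\Phi\ls0$.
Averaging over $O$ yields $\Omega u\gr0$.
Finally $S_{il}u=0$ and $\partial_tu=1$, so $\mathcal Lu=\Omega u\gr0$.

\smallskip
\emph{Step 3: $\mathcal A_sv=v+O(s^3)$.}
Let $J(\xi)=\{\zeta:\zeta\preceq\xi\}$.
Since $\arcsin\langle x,\theta\rangle=\pi/2-d(x,\theta)$, for every index $i$ we have
\begin{equation}\label{eq:volume}
 v=t_i+\operatorname{vol}\Big(\bigcup_jJ(\xi_j)\setminus J(\xi_i)\Big).
\end{equation}
At the given configuration choose $i$ with $t_i$ maximal, so that this volume is at most $\pi/2$.
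Each $T_{\pm s}$ maps the set in \eqref{eq:volume} onto the corresponding set of the new configuration, with the same $i$.
The average Jacobian is $1+O(s^3)$, by \eqref{eq:factor} with $a=-n$.
Since also $\mathcal Lt_i=0$, the claim follows.

\smallskip
\emph{Step 4: a maximum principle.}
Let $\omega=\sum_{j,j'}|[\widehat{\xi_j},\widehat{\xi_{j'}}]|^{1/2}$.
The map $T_s$ multiplies a term of this sum by
$$ (\lambda_s(\xi_j)\lambda_s(\xi_{j'}))^{-1/2}\ls\tfrac12\big(\lambda_s(\xi_j)^{-1}+\lambda_s(\xi_{j'})^{-1}\big). $$
By \eqref{eq:factor} with $a=-1$ we get $\mathcal A_s\omega\ls(1-s^2/8)\omega+O(s^3)$.
For $0<\delta<1$ the function $\Psi=u-v-\delta\omega$ is bounded, and
$$ \sup\Psi\gr\mathcal A_s\Psi\gr\Psi+\delta s^2\omega/8-O(s^3). $$
As $s>0$ can be arbitrarily small, $\omega\to0$ along a maximizing sequence for $\Psi$.
Along this sequence $\cos d(x_j,x_{j'})-\cos(t_j-t_{j'})\to0$, so $d(x_j,x_{j'})\ls|t_j-t_{j'}|+o(1)$.
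If $t_i$ is maximal, then $t_j+f(Ox_j)\ls t_i+f(Ox_i)+o(1)$ for all $j$ and $O$.
Thus $u\ls t_i+\beta^{-1}\ln k+o(1)$, while $v\gr t_i$.
We conclude that $\sup\Psi\ls\beta^{-1}\ln k$, and we let $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:lipschitz}
Let $2\ls L\ls n$, let $f_1,\ldots,f_L$ be $1$-Lipschitz on $S^{n-1}$, and let $O_1,\ldots,O_L$ be independent and Haar-distributed in $SO(n)$.
Then
$$ \E\min_{x\in S^{n-1}}\sum_{l=1}^Lf_l(O_lx)\gr\sum_{l=1}^L\int f_l\,d\sigma-L\arcsin\frac1{\sqrt L}-C\sqrt{\frac Ln}. $$
\end{proposition}

\begin{proof}
Put $s=L^{-1/2}$.
Apply Lemma~\ref{lem:contraction} to $-f_1,\ldots,-f_L$ in turn, conditioning on the other terms.
It remains to show that the columns $\theta_l$ of the matrix in \eqref{eq:gram} satisfy
\begin{equation}\label{eq:arcsin}
 \E\max_{x\in S^{n-1}}\sum_l\arcsin\langle x,\theta_l\rangle\ls L\arcsin s+C\sqrt{L/n}.
\end{equation}
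Since $s\ls1/\sqrt2$, there is an absolute $B$ such that, for all $u\in[-1,1]$,
$$ \arcsin u\ls\arcsin s+\frac{u-s}{\sqrt{1-s^2}}+B(u-s)^2=\arcsin s+B'(u-s)+B(u^2-s^2), $$
where $B'=(1-s^2)^{-1/2}-2Bs$.
If $L\gr4B^2$, then $B'\gr0$, and the maximum in \eqref{eq:arcsin} is at most
$$ L\arcsin s+B'\Big(\Big|\sum_l\theta_l\Big|-\sqrt L\Big)+B(\|\Theta\|^2-1). $$
Now use $\E|\sum_l\theta_l|\ls\sqrt L$ and \eqref{eq:gram}.

Let $L<4B^2$.
The polar decomposition of $\Theta$ gives orthonormal vectors $\theta_l'$ with $|\theta_l-\theta_l'|\ls\|\Theta^*\Theta-I_L\|$.
As $\arcsin\langle x,\theta\rangle$ is $1$-Lipschitz in $\theta$, replacing $\theta_l$ by $\theta_l'$ changes the left side of \eqref{eq:arcsin} by at most $C/\sqrt n$.
So we need $\sum_l\arcsin u_l\ls L\arcsin s$ for $u\in B_2^L$, and we may take $u$ in the positive orthant of $S^{L-1}$.
There the sum is geodesically concave, because the distance from a point is convex on the hemisphere centered at that point.
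Its critical point $(s,\ldots,s)$ is therefore a maximum.
\end{proof}

\section{A sufficient condition for random rotations}\label{sec:5}

The next proposition is the converse of Proposition~\ref{prop:necessary}, with the same threshold.

\begin{proposition}\label{prop:sufficient}
Let $g\in\cF_n$ and $0<\eps\ls1$, and assume that $N\kappa(g)\gr1+\eps$.
Let $V_1,\ldots,V_N$ be independent and Haar-distributed in $O(n)$.
With probability at least $1-Ce^{-c\eps^2n}$,
$$ \sum_{j=1}^Ng(2V_jx)\gr c\eps\qquad\text{for all }x\in S^{n-1}. $$
\end{proposition}

Throughout this section we condition on the determinants.
Thus the $V_j$ are independent, and each is uniform on a coset of $SO(n)$.
A direct use of Proposition~\ref{prop:lipschitz} would cost about $1/n$ of relative codimension for each summand, which is too much for large $N$.
The first lemma lets us merge summands with little loss.

\begin{lemma}\label{lem:merge}
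Let $g\in\cF_n$, let $0<p\ls k\kappa(g)$ and put $H(x)=\sum_{j=1}^kg(2V_jx)$.
Then
$$ \E(p-\kappa(H))_+\ls p\Big(p+\frac2{\sqrt n}\Big). $$
\end{lemma}

\begin{proof}
Let $y(x)$ be the maximizer for $g$ in \eqref{eq:moreau}, and put $a(x)=\langle x,y(x)\rangle$.
Then $2a=\cE_g+|y|^2+2g^*(y)\gr0$.
Denote the spherical means of $a$, $|y|^2$ and $g^*(y)$ by $\bar a$, $\bar b$ and $\bar h$.
We have
$$ \kappa(g)=2\bar a-\bar b-2\bar h,\qquad\bar b\ls\kappa(g),\qquad\bar a\ls\kappa(g)+\bar h. $$
Choose $s\in(0,1]$ with $ks(\kappa(g)+\bar h)=p$, and put $y_j(x)=sV_j^*y(V_jx)$.
Then
$$ H^*\Big(\sum_jy_j(x)\Big)\ls\sum_jg^*\Big(\frac s2\,y(V_jx)\Big)\ls\frac s2\sum_jg^*(y(V_jx)). $$
Insert $\sum_jy_j(x)$ in the dual formula for $\cE_H(x)$ and integrate over the sphere.
This gives
$$ \kappa(H)\gr k(2s\bar a-s^2\bar b-s\bar h)-\int\Sigma\,d\sigma\gr p-\int\Sigma\,d\sigma,\qquad\Sigma(x)=\sum_{i\ne j}\langle y_i(x),y_j(x)\rangle. $$

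Fix $x\in S^{n-1}$ and write $y_j(x)=sa(V_jx)x+y_j'$ with $y_j'\perp x$.
The radial parts contribute to $\Sigma(x)$ a non-negative term of mean at most $(ks\bar a)^2\ls p^2$.
The vectors $y_j'$ are independent and rotationally invariant in $x^\perp$, and $\E|y_j'|^2\ls s^2\bar b\ls p/k$.
Hence
$$ \E\Big(\sum_{i\ne j}\langle y_i',y_j'\rangle\Big)^2\ls\frac{2k(k-1)}{n-1}\cdot\frac{p^2}{k^2}\ls\frac{4p^2}n. $$
So $\E|\Sigma(x)|\ls p^2+2p/\sqrt n$ for every $x$, and the lemma follows.
\end{proof}

The second lemma turns relative codimension into the mean of a Lipschitz minorant.

\begin{lemma}\label{lem:minorant}
Let $H\in\cF_n$, let $p\gr8/(n-1)$ and put $\varphi(x)=\min_z\{|x-z|+8H(z)/\sqrt p\}$.
On $S^{n-1}$ we have $0\ls\varphi\ls\min\{1,8H/\sqrt p\}$, the function $\arcsin\varphi$ is $1$-Lipschitz, and
$$ \int\varphi\,d\sigma\gr\sqrt p\,\Big(1-\frac{2(p-\kappa(H))_+}p-\frac2{p(n-1)}\Big). $$
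\end{lemma}

\begin{proof}
The upper bounds follow by taking $z=0$ and $z=x$.
By duality, $\varphi$ is a supremum of functions $u(x)=(\langle x,y\rangle-t)_+$ with $|y|\ls1$ and $t\gr0$.
Where $0<u<1$, the spherical gradient of $u$ has length $(|y|^2-\langle x,y\rangle^2)^{1/2}\ls(1-u^2)^{1/2}$.
Hence each $\arcsin u$ is $1$-Lipschitz, and so is $\arcsin\varphi$.

For the last assertion we may assume $\kappa(H)\gr p/2$.
Put $\tau=\sqrt p/4$ and $\bar\varphi=\int\varphi\,d\sigma$.
Let $z$ be optimal for $\varphi(x)$, and let $a=|x-z|\ls\varphi(x)$.
Then, at the point $x$,
$$ \cE_H\ls a^2+\tau(\varphi-a)\ls\max\{\varphi^2,\tau\varphi\}\ls\varphi^2+\tau^2\mathbf 1_{\{\varphi<\tau\}}. $$
Since $\operatorname{Var}_\sigma\varphi\ls1/(n-1)$, we first get $\bar\varphi^2\gr p/2-p/16-p/8$, so $\bar\varphi\gr2\tau$.
Chebyshev's inequality then gives $\tau^2\sigma\{\varphi<\tau\}\ls1/(n-1)$.
Thus $\bar\varphi^2\gr\kappa(H)-2/(n-1)$, and we conclude by $\sqrt{1-t}\gr1-t$ for $0\ls t\ls1$.
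\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop:sufficient}$]
We may assume that $\eps\gr C_0/\sqrt n$ with $C_0$ large, since otherwise the probability bound is vacuous.
Note that $N\gr2$, because $\kappa(g)\ls1$.

We first smooth $g$.
For $\delta=\eps/3$ put $\tilde g=\cE_{\delta g}/(2\delta)\in\cF_n$.
Then $\tilde g\ls g$, the function $\sqrt{\tilde g}$ is $(2\delta)^{-1/2}$-Lipschitz, and
$$ \cE_{\tilde g}(x)=\min_z\Big\{\frac{|x-z|^2}{1+\delta}+2g(z)\Big\}\gr\frac{\cE_g(x)}{1+\delta}. $$
So $N\kappa(\tilde g)\gr1+\eps/2$.
Replacing $g$ by $\tilde g$ and halving $\eps$, we may assume that $\sqrt g$ is $C\eps^{-1/2}$-Lipschitz.
Put
$$ X=\min_{x\in S^{n-1}}\sum_{j=1}^Ng(2V_jx). $$
Then $\sqrt X$ is a $C\eps^{-1/2}$-Lipschitz function of $\bV$.
It suffices to prove that $\E X\gr c\eps$.
Indeed, \eqref{eq:conc} then gives $(\E\sqrt X)^2\gr c\eps-C/(\eps n)\gr c\eps/2$, and also $\Pp\{\sqrt X\ls\frac12\E\sqrt X\}\ls2e^{-c\eps^2n}$.

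Let $\eta=\eps/100$, $k=\max\{1,\lfloor\eta N\rfloor\}$, $L=\lfloor N/k\rfloor$ and $p=(1+\eps/2)/L$.
Then
$$ 2\ls L\ls2/\eta\ls n,\qquad kL\gr(1-\eta)N,\qquad\eta/2\ls p\ls k\kappa(g). $$
Choose $L$ disjoint blocks of $k$ indices, and let $H_l(x)$ be the sum of $g(2V_jx)$ over the $l$-th block.
If $\eta N<1$, then $k=1$ and $\kappa(H_l)\gr\kappa(g)\gr p$.
Otherwise $L\gr1/\eta-1$, so $p\ls2\eta$, and we use Lemma~\ref{lem:merge}.
In both cases $\E(p-\kappa(H_l))_+\ls3\eta p$.
The functions $\varphi_l$ associated with $H_l$ by Lemma~\ref{lem:minorant} therefore satisfy
$$ \E\int\varphi_l\,d\sigma\gr(1-7\eta)\sqrt p\gr\frac{1+\eps/10}{\sqrt L}. $$
On $[0,1]$ the arcsine is convex and has slope at least one, so
$$ \E\int\arcsin\varphi_l\,d\sigma\gr\arcsin\frac1{\sqrt L}+\frac\eps{10\sqrt L}. $$

Let $O_1,\ldots,O_L$ be independent Haar elements of $SO(n)$, independent of $\bV$.
The families $(\varphi_l\circ O_l)_l$ and $(\varphi_l)_l$ have the same law.
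Applying Proposition~\ref{prop:lipschitz} conditionally on $\bV$, we obtain
$$ \E\min_{x\in S^{n-1}}\sum_{l=1}^L\arcsin\varphi_l(x)\gr\sqrt L\Big(\frac\eps{10}-\frac C{\sqrt n}\Big)\gr\frac{\eps\sqrt L}{20}. $$
Since $\arcsin\varphi_l\ls\frac\pi2\varphi_l\ls4\pi\sqrt L\,H_l$, this gives $\E X\gr\eps/(80\pi)$.
\end{proof}

\section{Optimal and random rotations}\label{sec:6}

We now combine the two conditions.

\begin{proof}[Proof of Theorems~$\ref{th:main}$ and~$\ref{th:functions}$]
Repeating every $U_i$ equally often does not change $D(f,\bU)$.
If $N>4m$, we may therefore replace $m$ by a multiple of $m$ in $[N/4,N/2]$, which changes $\eps$ by at most a factor $2$.
So assume that $N\ls4m$ and, as before, that $\eps\gr C_0/\sqrt n$.

Let $a>\inf_\bU w(D(f,\bU))$ and $\eta=\eps/16$.
The function $g$ of Proposition~\ref{prop:necessary} satisfies $m\kappa(g)\gr1-\eps/2$.
Hence $N\kappa(g)\gr(1-\eps/2)/(1-\eps)\gr1+\eps/2$.
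By Proposition~\ref{prop:sufficient}, with probability at least $1-Ce^{-c\eps^2n}$,
$$ \frac1N\sum_{j=1}^Nf\Big(\frac{32A_0a}\eps V_jx\Big)=\frac m{2\eta N}\sum_{j=1}^Ng(2V_jx)\gr c_1\qquad(x\in S^{n-1}), $$
where $c_1\in(0,1)$ is absolute.
By convexity, the left side is at least $2$ when $|x|\gr2/c_1$.
Thus $R(D(f,\bV))\ls Ca/\eps$.
Letting $a$ decrease to the infimum proves Theorem~\ref{th:functions}.
Theorem~\ref{th:main} is the case $f=\iota_K$, for which $D(f,\bU)=\bigcap_iU_i^*K$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:q}$]
The lower bound is Theorem~\ref{th:functions} for $f=\|\cdot\|_K^q$, or for $f=\iota_K$ if $q=\infty$.
For the upper bound we use the standard arguments of~\cite{BLM,MS,LMS}.
Let $M_q$ be the $L_q(\sigma)$-norm of $\|\cdot\|_K$, and put $b=b(K)$ and $\bar q=\max\{q,2\}$.
Then
\begin{equation}\label{eq:max-lower}
 \max_{x\in S^{n-1}}\|x\|_{\bU,q}\gr\max\{M_q,\,bm^{-1/\bar q}\}.
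\end{equation}
Indeed, integration gives the bound $M_q$, and a single summand gives $bm^{-1/q}$.
For the bound $b/\sqrt m$, take $y\in K^\circ$ with $|y|=b$, choose signs with $|\sum_i\pm U_i^*y|\gr b\sqrt m$, and use $\|x\|_{\bU,q}\gr\frac1m\langle x,\sum_i\pm U_i^*y\rangle$.

For fixed $x\in S^{n-1}$, the variable $\|x\|_{\bV,q}$ has mean at most $M_q$.
It is a $bN^{-1/\bar q}$-Lipschitz function of $(V_jx)_j$.
By \eqref{eq:conc} and a $1/2$-net of at most $5^n$ points, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:max-upper}
 \max_{x\in S^{n-1}}\|x\|_{\bV,q}\ls C(M_q+bN^{-1/\bar q}).
\end{equation}
By \eqref{eq:max-lower}, the right side is at most $2C\beta$.
The last assertion follows from $h_{A(\bU)}=\|\cdot\|_{\bU,1}$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:formula}$]
Apply Proposition~\ref{prop:necessary} to $f=\iota_K$ and the rotations $U_i^*$, with $a=w(\bigcap_iU_iK)$ and $\eta=\eps/16$.
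For $\varrho=A_0a/\eta$ it gives $m\kappa(\iota_{K/\varrho})\gr1-\eps/2\gr1/(1+\eps)$.
Hence $\varrho\gr\varrho_+$, which proves the first lower bound.
The second follows from $r(A(\bU))\ls1/R(\bigcap_iU_i^*K)$ and \eqref{eq:max-lower} with $q=1$.

Put $\delta(x)=\dist(x,K/\varrho_-)$ and $\kappa_0=\int\delta^2d\sigma=1/((1-\eps)m)$.
Since $m\kappa_0\gr1+\eps$, Proposition~\ref{prop:sufficient} applies to $\iota_{K/\varrho_-}$ and the rotations $V_i^*$.
It gives $R(\bigcap_iV_iK)\ls2\varrho_-$.

Now let $m\ls n$ and $g=\mu\varrho_-\|\cdot\|_K$, where $\mu>0$.
Since $g\gr\mu$ outside $K/\varrho_-$,
$$ \cE_g\gr\min\{\delta^2,2\mu\}\gr\delta^2-\delta^4/(8\mu). $$
The Poincar\'e inequality for $\delta^2$ gives $\int\delta^4d\sigma\ls\kappa_0^2+4\kappa_0/(n-1)\ls C\kappa_0/m$.
With $\mu=C/(\eps m)$ we get $\kappa(g)\gr(1-\eps/2)\kappa_0$, so $m\kappa(g)\gr1+\eps/2$.
Proposition~\ref{prop:sufficient} now yields $r(A(\bV))\gr c\eps^2/\varrho_-$, and \eqref{eq:max-upper} yields $R(A(\bV))\ls C\Lambda$.
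\end{proof}

A cylinder shows that the dependence on $\eps$ in Theorem~\ref{th:main} cannot be improved.

\begin{proposition}\label{prop:sharp}
Fix $2\ls m\ls N\ls2m$ and put $\eps=1-m/N$.
For $n=km$ let $K=(B_2^k\times\R^{n-k})\cap nB_2^n$.
Some $m$ rotations of $K$ have an intersection of circumradius at most $\sqrt m$.
On the other hand, for every $\eps'>\eps$,
$$ \Pp\Big\{R\Big(\bigcap_{j=1}^NV_jK\Big)\gr\frac{\sqrt m}{8\eps'}\Big\}\to1\qquad(k\to\infty). $$
In particular, for $N=m$ the random circumradius tends to infinity in probability.
\end{proposition}

\begin{proof}
For the first assertion, send $\R^k$ to $m$ mutually orthogonal subspaces.
For the second, let $\Gamma$ be a standard Gaussian $Nk\times n$ matrix, split into blocks $\Gamma_1,\ldots,\Gamma_N$ of $k$ rows.
The row spaces $E_j$ of the blocks are independent and uniform, so we may take $V_jK=\{x\in nB_2^n:|P_{E_j}x|\ls1\}$.

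Let $s$ be the least singular value of $\Gamma$.
Write $\Gamma x=s\zeta$, where $x$ and $\zeta$ are unit singular vectors with a random common sign.
Then $\zeta$ is uniform on $S^{Nk-1}$.
Each of the following events has probability tending to one.
First, $s\ls\eps'\sqrt n$, by the Marchenko--Pastur law and the inequality $\sqrt{N/m}-1\ls\eps$.
Second, all blocks of $\zeta$ have norm at most $2/\sqrt N$.
Third, all singular values of the $\Gamma_j$ are at least $\sqrt n/4$, because $k\ls n/2$; see \cite[Corollary~5.35]{Ver-RMT}.
On these events $|P_{E_j}x|\ls4|\Gamma_jx|/\sqrt n\ls8\eps'/\sqrt N$ for every $j$, which gives the claim for large $n$.
\end{proof}

Symmetry is also essential.
For $\delta>0$ let $K=\{x\in B_2^n:\langle x,e_1\rangle+|x|/\sqrt n\ls\delta\}$.
Then $R(K\cap(-K))\ls\delta\sqrt n$, which can be arbitrarily small.
If $N\ls cn$, the matrix with columns $V_je_1$ has least singular value at least $1/2$ with probability at least $0.99$, by \eqref{eq:gram}.
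The equations $\langle x,V_je_1\rangle=-1/\sqrt n$ then have a solution with $|x|\ls1$, and $x/|x|$ lies in every $V_jK$.
So, with this probability, $cn$ random rotations do not reduce the circumradius below $1$.

\appendix
\section{Calculation for the cube}\label{app}

\begin{proof}[Proof of Corollary~$\ref{cor:cube}$]
For $K=B_\infty^n$ and $\tau=\sqrt n/\varrho$, the integral in \eqref{eq:rho} equals
$$ I(\tau)=\int_{S^{n-1}}(\sqrt n\,|\theta_1|-\tau)_+^2\,d\sigma(\theta). $$
The usual estimates for caps give $I(\tau)\ls Ce^{-c\tau^2}$ for all $\tau$, and $I(\tau)\gr ce^{-C\tau^2}$ for $\tau\ls\sqrt n/4$.
The triangle inequality in $L_2(\sigma)$ gives $\sqrt{I(\tau)}\gr1-\tau$.
Together these show that
$$ \varrho_s(B_\infty^n)\simeq\sqrt{n/\ln s}\qquad(4/3\ls s\ls2n). $$
Also $b(B_\infty^n)=1$ and $M(B_\infty^n)\simeq\sqrt{(\ln n)/n}$.
By Theorem~\ref{th:formula} with $\eps=1/3$, both the optimal and the random distance are of order
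$$ \sqrt{\frac{\ln n}{\ln m}}+\sqrt{\frac n{m\ln m}}. $$
The first term is at least $1$.
It is at most $\sqrt2$ when $m\gr\sqrt n$, and it is at most the second term when $m<\sqrt n$.
\end{proof}

\noindent{\bf Keywords:} random rotations, intersections of convex bodies, Minkowski averages, global Dvoretzky theorem, Moreau envelope.

\smallskip

\noindent{\bf 2020 Mathematics Subject Classification:} Primary 52A23; Secondary 46B06, 52A22, 60D05.

\end{document}
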